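# The Exact Cost of Deterministic Pilot Reuse in Strongly Convex Federated Learning over an Analog Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product superposition lets a server send model parameters over the pilot slots of a wireless downlink. Static devices then receive the whole model, while dynamic devices miss a fraction $\lambda$ of the symbols. This paper determines what the missing symbols cost for smooth, strongly convex losses over a noiseless analog downlink. We allow every deterministic continuous encoder and filling rule, any number of local gradient or proximal steps, and an unlimited uplink. We assume that $0<\lambda\le 1/2$, that the dynamic devices miss the same symbols, that each device class splits into halves of equal weight, and that the model dimension is large. We find the optimal worst-case linear rate exactly, for every condition number $\kappa$, and it does not depend on $\lambda$. If the dynamic devices hold a fraction $p$ of the data, partial delivery multiplies the number of rounds by a factor that tends to $\sqrt{1+3p}$ as $\kappa\to\infty$. For large $\kappa$, deterministic pilot reuse therefore loses to orthogonal pilots whenever $1+3p>(1-\lambda)^{-2}$. The lower bound applies the Borsuk–Ulam theorem in each round, and a splitting method attains it. We also show that placing the parameters at random achieves the limiting factor $\sqrt{1-p+p/(1-\lambda)^2}$ in mean square, which beats both designs when $0<p<1$ and $\lambda<1/2$.

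## I. Introduction

In wireless federated learning (FL), a parameter server (PS) broadcasts a model to devices whose channels vary at different speeds. Dynamic devices need frequent pilots, and static devices do not. If pilots occupy a fraction $\lambda$ of the slots and carry no data, every round becomes longer by the factor $1/(1-\lambda)$.

Karbalayghareh, Love, and Brinton [1] proposed recovering these slots by *product superposition* [3], [4]. Some parameters ride on the pilots, where static devices can decode them and dynamic devices cannot. A dynamic device replaces them with zeros (zero-filling, ZF) or with entries of its previous local model (PLMF). Rounds become shorter, but more of them may be needed.

Whether this trade pays depends on the best possible way to cope with the missing symbols. The PS could rotate the missing coordinates, send differences, or encode the model nonlinearly. The devices could predict what they miss. Since the saving is a constant factor, bounds that hold only up to constants cannot answer the question. We answer it with an exact rate. In the worst case, a deterministic analog scheme that withholds one percent of a large model is as slow as one that withholds half.

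### A. Related Works

The convergence bound stated in [1] does not depend on which coordinates are missing. The extended version [2] keeps the placement of parameters deterministic and bounds a filling bias in terms of the drift of the missing entries. Both works analyze particular filling rules.

Lower bounds for first-order methods rest on chain quadratics and resisting oracles [5], [6]. Arjevani and Shamir [7] split the links of a chain between two machines and obtained an $\Omega(\sqrt\kappa\ln(1/\epsilon))$ round bound that allows extensive local computation. Our hard losses build on theirs. Chains also give lower bounds when all gradients have a prescribed delay [8]. Here no delay is prescribed, and we must prove that every encoder incurs one.

The closest downlink lower bounds that we know are those of Gruntkowska, Tyurin, and Richtárik [9] and Tyurin [10]. They concern nonconvex losses and zero-respecting algorithms with random sparsification, and they hold up to constant or logarithmic factors. Other bounds count bits [11] or treat linear encoders on a noisy uplink [12]. Counting real-valued messages goes back to Abelson [13], and the Borsuk–Ulam theorem is a standard tool against a single continuous encoding [14]. We use it inside a resisting oracle. To our knowledge, no exact optimal rate was known for partial model delivery, even for linear encoders.

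Our algorithms modify FedSplit [15], which is Peaceman–Rachford splitting and has a known sharp contraction factor [16]. Holding a splitting variable fixed when an update is randomly skipped or lost is analyzed in [17], [18]. Our accounting for delayed information follows the wave-variable idea from teleoperation [19].

### B. Contributions

The first three results concern smooth, strongly convex losses and a noiseless downlink.

- We prove a lower bound for all deterministic schemes with continuous encoders and filling rules and with gradient or proximal local training (Theorem 1). It requires each device class to split evenly, and the dynamic devices to miss sufficiently many common symbols.
- For $\lambda\le1/2$, we give a scheme with exactly the same linear rate at every condition number (Theorem 2). Together, the two bounds decide when deterministic pilot reuse beats orthogonal pilots (Corollary 1).
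- We show that PLMF, used inside a splitting method with random parameter placement, has a better mean-square rate than both designs when $0<p<1$, $0<\lambda<1/2$, and $\kappa$ is large (Theorem 3 and Corollary 1).
- We give a two-parameter convex example in which PLMF with a fixed mask has an arbitrarily large error floor (Proposition 1). Thus Theorem 1 of [1] does not hold as stated.

## II. System Model

A PS and $K$ devices minimize

$$F(\theta)=\sum_{k=1}^K p_kF_k(\theta),\qquad \theta\in\mathbb R^d,$$

where the weights $p_k>0$ sum to one. The losses are $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu>1$, and $\theta^*$ is the minimizer of $F$. The devices form a static class $\mathcal K_S$ and a dynamic class $\mathcal K_D$. The weight of the dynamic class is $p=\sum_{k\in\mathcal K_D}p_k$.

### A. Channel Model

We use the masking model of [1] with analog transmission and no noise. A round has $d$ slots, each carrying one real symbol. Of these, $m=\lambda d$ are pilot slots. A static device obtains all $d$ symbols. A dynamic device obtains the $d-m$ symbols in the data slots. The uplink is perfect and unlimited.

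**Remark 1.** In [1], a dynamic device also decodes a pilot slot if its channel has not changed. Our lower bound remains valid in that case, with $m$ equal to the number of symbols per round that *all* dynamic devices miss. Our deterministic scheme uses only the data slots at dynamic devices. Our randomized scheme allows each device its own missing fraction.

### B. Baseline Transmission Scheme

With orthogonal pilots, a round takes $d/(1-\lambda)$ slots and every device obtains $d$ symbols. For the purpose of counting rounds, all devices are then static, which is the case $p=0$.

## III. Parameter Placement and Communication Protocol

This section describes two protocols that share their local training and aggregation. Define

$$\psi(x)=\frac{(1-x)^2}{4x},\qquad 0<x\le1.$$

This function decreases strictly from $\infty$ to $0$. Let $r\in(0,1)$ be the unique solution of

$$(1-p)\,\psi(r)+p\,\psi(r^2)=\frac1{\kappa-1}. \tag{1}$$

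We will show that $r$ is the optimal deterministic contraction factor. For $p=0$ it equals the classical value $r_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

### A. Local Training and Uplink Model Aggregation

Each protocol specifies numbers $\delta_k\in(0,1)$ with

$$\sum_k p_k\psi(\delta_k)=\frac1{\kappa-1}. \tag{2}$$

They determine a curvature shift, a penalty, and an aggregation weight:

$$c_k=\mu-(L-\mu)\psi(\delta_k),\qquad \nu_k=(L-\mu)\frac{1-\delta_k^2}{4\delta_k},\qquad \pi_k=\frac{p_k\nu_k}{\sum_lp_l\nu_l}.$$

By (2), $\sum_kp_kc_k=0$. The shifted losses $f_k(\theta)=F_k(\theta)-\frac{c_k}{2}\|\theta\|^2$ therefore still average to $F$. The shift lends strong convexity to the devices that receive less.

In round $t\ge1$, device $k$ forms an anchor $a_k^{(t)}$ as described below and computes

$$\theta_k^{(t)}=\arg\min_\theta\Big\{f_k(\theta)+\frac{\nu_k}2\|\theta-a_k^{(t)}\|^2\Big\},\qquad b_k^{(t)}=2\theta_k^{(t)}-a_k^{(t)}. \tag{3}$$

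It uploads $b_k^{(t)}$, and the PS sets $\theta^{(t+1)}=\sum_k\pi_kb_k^{(t)}$. We start from $\theta^{(1)}=0$, and all vectors with index $t\le0$ are zero. The output after $T$ rounds is $\theta^{(T+1)}$.

A device that knew the whole model would use the anchor

$$\tilde a_k^{(t)}=2\theta^{(t)}-b_k^{(t-1)}.$$

### B. Downlink Signaling: Alternating Placement

Suppose $m\le d/2$. Split the coordinates into two sets of size at most $\lceil d/2\rceil$. Let $J_t$ project onto the first set for odd $t$ and onto the second for even $t$. The PS broadcasts

$$\frac{\theta^{(t)}+r^2\theta^{(t-1)}}{1+r^2},$$

with the coordinates of $J_t$ placed in data slots.

A static device recovers $\theta^{(t)}$ recursively. It uses $a_k^{(t)}=\tilde a_k^{(t)}$ and $\delta_k=r$. A dynamic device uses

$$a_k^{(t)}=J_t\,\frac{\tilde a_k^{(t)}+r^2\tilde a_k^{(t-1)}}{1+r^2}+(I-J_t)\,a_k^{(t-1)},\qquad \delta_k=r^2. \tag{4}$$

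It can compute (4) from the data slots and its own past vectors. Condition (2) is exactly (1).

### C. Downlink Signaling: Random Placement

Here the PS broadcasts $\theta^{(t)}$ after a fresh, uniformly random cyclic shift known to all devices. Device $k$ misses a fixed set of $\lambda_kd$ slots, where $0\le\lambda_k<1$. Its diagonal reception mask $A_k^{(t)}$ is therefore independent of the past and has mean $(1-\lambda_k)I$.

The device applies PLMF and forms its anchor from the filled model:

$$a_k^{(t)}=2\Big[A_k^{(t)}\theta^{(t)}+(I-A_k^{(t)})\theta_k^{(t-1)}\Big]-b_k^{(t-1)}. \tag{5}$$

With $\lambda_{\max}=\max_k\lambda_k$, we take

$$\delta_k^2=\frac{\bar r^2-\lambda_k}{1-\lambda_k}, \tag{6}$$

where $\bar r\in(\sqrt{\lambda_{\max}},1)$ is chosen to satisfy (2). It exists and is unique because the left side of (2) decreases strictly from $\infty$ to $0$ on this interval.

## IV. Convergence Analysis

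### A. Preliminaries

The *history* of a device is everything it has received or computed. A *deterministic analog scheme with $Q$ starting points* performs the following steps in each round.

1. **Encoding.** The PS forms $d$ symbols as a continuous function of all earlier uploads.
2. **Filling.** After reception, each device forms $Q$ starting points in $\mathbb R^d$ as continuous functions of its history.
3. **Local training.** Device $k$ begins with the list of its starting points and extends it by a prescribed finite sequence of operations. Each operation appends a linear combination of listed vectors, a gradient $\nabla F_k(v)$, or a proximal point $(\nabla F_k+\alpha I)^{-1}(v)$. Here $v$ is a prescribed entry of the list and $\alpha>-\mu$. The coefficients and $\alpha$ may depend continuously on the history.
4. **Upload.** Each device sends its entire history to the PS.

After $T\ge1$ rounds, the PS outputs an arbitrary function $\hat\theta$ of the uploads. All maps may vary with the round and the device. They may depend on $d,m,T,L,\mu$, the weights, and the constant $D$ below.

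With exact gradients, the ZF and PLMF schemes of [1] belong to this class with $Q=1$. So does alternating placement. Momentum buffers and control variates enter as further starting points. Linear precoding, differential transmission, and continuous nonlinear prediction are covered by the first two steps.

**Remark 2.** Some regularity of the encoder is necessary, since a discontinuous map can pack $d$ real numbers into one. Continuity excludes quantization and top-$k$ selection, and we make no claim about digital schemes.

### B. Assumptions and Main Results

*Assumption 1:* Each $F_k$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

*Assumption 2:* For a given $D>0$, we have $\|\theta^*\|\le D$ and $\|\nabla F_k(\theta^*)\|\le LD$ for all $k$.

*Assumption 3:* Each of $\mathcal K_S$ and $\mathcal K_D$ can be partitioned into two sets of equal total weight. An empty class is allowed.

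Assumption 3 is needed only for the lower bound. It holds, for example, when the weights are equal and both classes have even size.

**Theorem 1 (lower bound).** *Let Assumption 3 hold, and let $m\ge(T+2)(KQ+1)$. For every $T$-round deterministic analog scheme with $Q$ starting points, there are quadratic losses satisfying Assumptions 1–2 for which*

$$\|\hat\theta-\theta^*\|\ge\sqrt{1-r^2}\;r^{T+3}D.$$

*Proof:* See Appendix A.

The hard losses reveal one new direction per round. The Borsuk–Ulam theorem lets us choose a direction whose sign does not affect the next message to the dynamic devices, and which is orthogonal to their next starting points where this matters. These devices then need two rounds to use it, whereas static devices need one. This explains the terms $\psi(r)$ and $\psi(r^2)$ in (1).

For either protocol of Section III, put $\Gamma=\max_k\{1+(L+|c_k|)/\nu_k\}$. This constant does not depend on $d$ or $T$.

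**Theorem 2 (matching scheme).** *Under Assumptions 1–2, if $m\le d/2$, alternating placement satisfies*

$$\|\theta^{(T+1)}-\theta^*\|\le\sqrt2\,\Gamma\,r^TD\qquad\text{for all }T\ge1.$$

**Theorem 3 (random placement).** *Under Assumptions 1–2, for any $\lambda_1,\dots,\lambda_K\in[0,1)$, random placement satisfies*

$$\mathbb E\|\theta^{(T+1)}-\theta^*\|^2\le\frac{\Gamma^2}{1-\lambda_{\max}}\,\bar r^{\,2T}D^2\qquad\text{for all }T\ge1.$$

*Proof of Theorems 2 and 3:* See Appendix B.

Theorem 3 does not conflict with Theorem 1. Each sequence of shifts has its own hard instance, but in Theorem 3 the losses are fixed before the shifts are drawn.

### C. Communication Cost

A scheme with contraction factor $x$ and $s$ slots per round spends $s/\ln(1/x)$ slots per unit of $\ln(1/\epsilon)$, where $\epsilon$ is the target relative error. Its *normalized cost* is this quantity divided by $d/\ln(1/r_0)$, the value for a downlink that needs no pilots.

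**Corollary 1.** *Fix $Q$, weights satisfying Assumption 3, and $0<\lambda\le1/2$. Consider losses satisfying Assumptions 1–2.*

*(a) For each $\epsilon\in(0,1)$ and all sufficiently large $d$, the least number of rounds in which a deterministic analog scheme guarantees error at most $\epsilon D$ is*

$$\frac{\ln(1/\epsilon)}{\ln(1/r)}+O(1).$$

*The implied constant depends only on $\kappa$ and $p$. The same holds for the baseline with $r_0$ in place of $r$.*

*(b) The optimal normalized costs of the baseline and of deterministic pilot reuse are*

$$C_{\rm orth}=\frac1{1-\lambda},\qquad C_{\rm det}=\frac{\ln r_0}{\ln r}\;\xrightarrow[\kappa\to\infty]{}\;\sqrt{1+3p}.$$

*In particular, $C_{\rm det}<C_{\rm orth}$ if and only if $r<r_0^{1-\lambda}$.*

*(c) Random placement achieves, in root mean square, the normalized cost*

$$C_{\rm rand}=\frac{\ln r_0}{\ln\bar r}\;\xrightarrow[\kappa\to\infty]{}\;\Big(\sum_k\frac{p_k}{(1-\lambda_k)^2}\Big)^{1/2}.$$

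*In the two-class model, this limit is $\sqrt{1-p+p/(1-\lambda)^2}$. It is smaller than both $1/(1-\lambda)$ and $\sqrt{1+3p}$ when $0<p<1$ and $\lambda<1/2$.*

*Proof:* See Appendix C.

### D. Fixed Placement

Both of our protocols move the missing coordinates between rounds. Theorem 1 of [1] concerns PLMF with a fixed mask and model averaging. It assumes smooth losses whose gradients differ from $\nabla F$ by at most $\omega$ in root mean square. With one local step, no noise, and vanishing model increments, it would bound the long-run average of $\|\nabla F(\theta^{(t)})\|^2$ by $4\omega^2$. No constant can replace the $4$.

**Proposition 1.** *Let $0<\beta\le1$ and $\omega>0$. Give two devices of equal weight the losses*

$$F_1(x,y)=\tfrac12(x-\beta y)^2+\omega y,\qquad F_2(x,y)=\tfrac12(x-\beta y)^2-\omega y.$$

*Device 1 is static, and device 2 never receives $y$. These losses satisfy the assumptions of [1] with $L=1+\beta^2$. Start all models at the global minimizer $0$, and run the PLMF scheme of [1] without noise, with one local step of any size $0<\eta\le1/(2L)$. Then*

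$$\|\theta^{(t+1)}-\theta^{(t)}\|\to0,\qquad \|\nabla F(\theta^{(t)})\|^2\to\frac{(1+\beta^2)\,\omega^2}{\beta^2}.$$

*Proof:* See Appendix D.

## V. Numerical Comparison

The table evaluates the limits in Corollary 1 at the device mixes and pilot overheads used in the experiments of [1], assuming equal data sizes. The entries are values of the formulas, not simulation results.

| $p$ | $\lambda$ | Orthogonal pilots (optimal) | Deterministic reuse (optimal) | Random placement (achieved) |
|---|---|---|---|---|
| 0.5 | 0.2 | 1.250 | 1.581 | 1.132 |
| 0.5 | 0.3 | 1.429 | 1.581 | 1.233 |
| 0.4 | 0.2 | 1.250 | 1.483 | 1.107 |
| 0.4 | 0.4 | 1.667 | 1.483 | 1.308 |

Deterministic reuse loses to orthogonal pilots in three of the four cases, while random placement wins in all four. At $\lambda=0.2$, deterministic reuse wins only if $p<3/16$. These are worst-case statements, so they do not contradict gains observed on particular learning tasks.

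The dimension condition of Theorem 1 is mild. For $K=40$, $T=100$, and $Q=1$, it asks for $4182$ missed symbols per round. A ResNet-18 has about eleven million parameters.

## VI. Conclusion

For smooth, strongly convex losses, evenly divisible device classes, $0<\lambda\le1/2$, and large dimension, equation (1) gives the optimal rate of deterministic analog pilot reuse. No continuous encoder or filling rule improves on it, and a smaller positive pilot fraction does not help. Random placement does improve on it when $p>0$, $\lambda<1/2$, and $\kappa$ is large.

We have not shown that the randomized rate is optimal. The lower bound holds for $\lambda>1/2$, but we match it only for $\lambda\le1/2$. Schedules that mix rounds of different lengths are also outside our comparison.

## Appendix A: Proof of Theorem 1

We use the Borsuk–Ulam theorem in the following form [20]: if $b<a$, every continuous odd map from the unit sphere of $\mathbb R^a$ to $\mathbb R^b$ has a zero.

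### A. Hiding One Direction

**Lemma 1.** *Let $S$ be the unit sphere of a subspace of $\mathbb R^d$ of dimension greater than $s+\ell$. Let $y:S\to\mathbb R^s$ and $\xi_1,\dots,\xi_\ell:\mathbb R^s\to\mathbb R^d$ be continuous. Then some $u\in S$ satisfies $\langle u,\xi_i(y(u))\rangle=0$ for all $i$.*

*Proof:* The map

$$u\mapsto\Big(y(u)-y(-u),\ \big(\langle u,\ \xi_i(y(u))+\xi_i(y(-u))\rangle\big)_{i\le\ell}\Big)$$

is continuous and odd, with values in $\mathbb R^{s+\ell}$. At a zero we have $y(u)=y(-u)$, so the remaining coordinates equal $2\langle u,\xi_i(y(u))\rangle$. ∎

### B. The Hard Losses

Put $N=T+1$ and $\zeta=r^2\sqrt{1-r^2}\,D$. Let $u_0,\dots,u_N$ be orthonormal vectors, to be chosen later. Define

$$z_j(\theta)=\langle u_j,\theta\rangle\quad(0\le j\le N),\qquad z_j(\theta)=\zeta r^j\quad(j=-2,-1).$$

For $n\in\{1,2\}$ and $-n\le j\le N$, the *link* $(j,j+n)$ has energy

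$$E_{j,n}=\begin{cases}(z_j-z_{j+n})^2,&j+n\le N,\\ (1-r^n)\,z_j^2,&j+n>N.\end{cases}$$

Let $n_k=1$ for static devices and $n_k=2$ for dynamic devices. Label the two halves of each class $0$ and $1$. A device in half $i$ *owns* the links $(j,j+n_k)$ with $\lfloor j/n_k\rfloor\equiv i\pmod 2$. Its loss is

$$F_k(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}4\sum_{(j,j+n_k)\text{ owned by }k}E_{j,n_k}(\theta). \tag{7}$$

For each $0\le j\le N$, device $k$ owns exactly one of $(j-n_k,j)$ and $(j,j+n_k)$. The other half of its class owns the other link. In particular, the links of one device involve disjoint sets of directions. Each $\frac14E_{j,n}$ has a positive semidefinite Hessian of norm at most one, so Assumption 1 holds.

We claim that $\theta^*=\zeta\sum_{j=0}^Nr^ju_j$. At this point, $\nabla F_k$ lies in the span of the $u_j$, and

$$\langle\nabla F_k(\theta^*),u_j\rangle=\zeta r^j\Big[\mu+\frac{L-\mu}2\big(1-r^{\pm n_k}\big)\Big]. \tag{8}$$

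The sign is $+$ if $k$ owns $(j,j+n_k)$ and $-$ otherwise. The definitions of $z_{-2}$, $z_{-1}$, and the terminal energies make (8) valid at both ends of the chain.

Averaging over the two halves of a class turns the bracket into $\mu-(L-\mu)\psi(r^{n_k})$. Averaging over the two classes then gives zero by (1). This proves the claim.

The bracket in (8) has absolute value at most $Lr^{-2}$. Also, $\|\theta^*\|\le\zeta/\sqrt{1-r^2}=r^2D$. Hence Assumption 2 holds.

### C. Choosing the Directions

For $1\le t\le T$, let $F_k^{[t]}$ be the loss (7) with only the links satisfying $j+n_k\le t$ retained. It involves only $u_0,\dots,u_t$. The *truncated run* executes the scheme with $F_k^{[t]}$ in place of $F_k$ in round $t$.

In this run, all histories through round $t$ are continuous functions of $u_0,\dots,u_t$. Indeed, the maps of the scheme are continuous, gradients are polynomial in their argument and the directions, and proximal steps solve positive definite linear systems. The starting points of round $t$ depend only on $u_0,\dots,u_{t-1}$. Those of round 1 depend on no direction.

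We choose unit vectors $u_0,u_1,\dots,u_N$ in order so that the truncated run has three properties.

- **(P1)** Each $u_t$ is orthogonal to $u_0,\dots,u_{t-1}$ and to all starting points of rounds $1,\dots,\min\{t,T\}$.
- **(P2)** For $t\le T-1$, the vector $u_t$ is orthogonal to the round-$(t+1)$ starting points of every dynamic device that owns $(t,t+2)$.
- **(P3)** The vector $u_N$ is orthogonal to $\hat\theta$.

Choose $u_0$ orthogonal to all $KQ$ starting points of round 1.

Now let $1\le t\le T-1$, with $u_0,\dots,u_{t-1}$ fixed. The vectors allowed by (P1) form the unit sphere of a subspace of dimension at least

$$d-t(KQ+1)>d-m+KQ.$$

For $u$ on this sphere, let $y(u)\in\mathbb R^{d-m}$ be the data symbols of round $t+1$ when $u_t=u$. The map $y$ is continuous.

Consider a dynamic device that owns $(t,t+2)$. This is its only link through index $t$, so none of its truncated losses through round $t$ involves $u_t$. Its received symbols through round $t$ depend on uploads through round $t-1$, which do not involve $u_t$ either. Its history at the end of round $t$ is therefore independent of $u$.

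Consequently, the round-$(t+1)$ starting points of these devices have the form $\xi_i(y(u))$, for at most $KQ$ fixed continuous maps $\xi_i$. Lemma 1 gives a vector $u_t$ satisfying (P1) and (P2).

Finally, choose $u_T$ to satisfy (P1). This determines the whole truncated run, including $\hat\theta$. Then choose $u_N$ to satisfy (P1) and (P3). Each of these two choices imposes at most $TKQ+T+2<d$ linear constraints, so both are possible.

### D. The Truncated Run Is the True Run

We argue by induction on the round. Suppose that the two runs agree before round $t$. Then their starting points in round $t$ agree.

Fix a device $k$. A link omitted from $F_k^{[t]}$ has $j\ge t$, unless it is the dynamic link $(t-1,t+1)$. Let $\mathcal W$ be the span of the directions appearing in the omitted links of $k$. By (P1), the starting points of $k$ are orthogonal to every $u_j$ with $j\ge t$. By (P2), they are also orthogonal to $u_{t-1}$ if $k$ owns $(t-1,t+1)$. Thus they lie in $\mathcal W^\perp$.

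All omitted links have $j\ge0$. Hence $F_k-F_k^{[t]}$ is a homogeneous quadratic in the projection onto $\mathcal W$, and

$$\nabla F_k(v)=\nabla F_k^{[t]}(v)\qquad\text{for }v\in\mathcal W^\perp.$$

The retained links involve directions disjoint from those of the omitted links, so

$$\nabla F_k^{[t]}(v)-\mu v\in\mathcal W^\perp\qquad\text{for all }v.$$

Linear combinations and gradient evaluations therefore stay in $\mathcal W^\perp$ and agree in the two runs. For a proximal step, suppose that $\nabla F_k^{[t]}(x)+\alpha x=v\in\mathcal W^\perp$. Then $(\mu+\alpha)x\in\mathcal W^\perp$, so $x\in\mathcal W^\perp$. Thus $x$ is also the unique solution of $\nabla F_k(x)+\alpha x=v$. This completes the induction.

The true output therefore satisfies (P3), and

$$\|\hat\theta-\theta^*\|\ge|\langle u_N,\theta^*\rangle|=\zeta r^{T+1}=\sqrt{1-r^2}\,r^{T+3}D.\qquad∎$$

## Appendix B: Proof of Theorems 2 and 3

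### A. Local Training and Aggregation

Define

$$a_k^*=\theta^*+\frac{\nabla f_k(\theta^*)}{\nu_k},\qquad b_k^*=\theta^*-\frac{\nabla f_k(\theta^*)}{\nu_k}.$$

Since $\sum_kp_k\nabla f_k(\theta^*)=0$, we have $\sum_k\pi_kb_k^*=\theta^*$. Assumption 2 gives $\|a_k^*\|\le\Gamma D$. Write

$$e_k^{(t)}=a_k^{(t)}-a_k^*,\qquad \tilde e_k^{(t)}=\tilde a_k^{(t)}-a_k^*,\qquad h_k^{(t)}=b_k^{(t)}-b_k^*.$$

In both protocols, $e_k^{(1)}=\tilde e_k^{(1)}=-a_k^*$.

The function $f_k$ is $\mu_k$-strongly convex and $L_k$-smooth, where

$$\mu_k=(L-\mu)\frac{(1-\delta_k)^2}{4\delta_k},\qquad L_k=(L-\mu)\frac{(1+\delta_k)^2}{4\delta_k}.$$

Thus $\mu_kL_k=\nu_k^2$ and $\mu_k+L_k=2\nu_k(1+\delta_k^2)/(1-\delta_k^2)$.

Let $x=\theta_k^{(t)}-\theta^*$ and $g=(\nabla f_k(\theta_k^{(t)})-\nabla f_k(\theta^*))/\nu_k$. Optimality in (3) gives $e_k^{(t)}=x+g$ and $h_k^{(t)}=x-g$. The standard inequality for smooth, strongly convex functions [6, Theorem 2.1.12] states that

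$$(\mu_k+L_k)\langle\nu_kg,x\rangle\ge\mu_kL_k\|x\|^2+\|\nu_kg\|^2.$$

Substituting the values above gives $2(1+\delta_k^2)\langle g,x\rangle\ge(1-\delta_k^2)(\|x\|^2+\|g\|^2)$. This is equivalent to

$$\|h_k^{(t)}\|\le\delta_k\|e_k^{(t)}\|,$$

which is the contraction bound of [16].

Let $\bar h=\sum_k\pi_kh_k^{(t)}=\theta^{(t+1)}-\theta^*$. Then $\tilde e_k^{(t+1)}=2\bar h-h_k^{(t)}$. Expanding the squares shows that $\sum_k\pi_k\|2\bar h-h_k^{(t)}\|^2=\sum_k\pi_k\|h_k^{(t)}\|^2$, and this is at least $\|\bar h\|^2$. Hence, for $t\ge1$,

$$\|\theta^{(t+1)}-\theta^*\|^2\le\sum_k\pi_k\|\tilde e_k^{(t+1)}\|^2\le\sum_k\pi_k\delta_k^2\|e_k^{(t)}\|^2. \tag{9}$$

### B. Alternating Placement

Define

$$W_k^{(t)}=\begin{cases}\|e_k^{(t)}\|^2,&k\in\mathcal K_S,\\ r^2\|e_k^{(t)}\|^2+\|J_te_k^{(t)}\|^2+\|J_{t+1}\tilde e_k^{(t)}\|^2,&k\in\mathcal K_D.\end{cases}$$

We show that, for $t\ge2$,

$$W_k^{(t)}\le\|\tilde e_k^{(t)}\|^2+r^2W_k^{(t-1)}-\delta_k^2\|e_k^{(t-1)}\|^2. \tag{10}$$

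For a static device this is an equality, because $e_k^{(t)}=\tilde e_k^{(t)}$ and $\delta_k=r$.

For a dynamic device, drop the index $k$ and recall that $J_{t+1}=J_{t-1}=I-J_t$. Rule (4) and convexity of the squared norm give

$$(1+r^2)\|J_te^{(t)}\|^2\le\|J_t\tilde e^{(t)}\|^2+r^2\|J_t\tilde e^{(t-1)}\|^2,\qquad J_{t-1}e^{(t)}=J_{t-1}e^{(t-1)}.$$

Therefore

$$\begin{aligned}W^{(t)}&=(1+r^2)\|J_te^{(t)}\|^2+r^2\|J_{t-1}e^{(t-1)}\|^2+\|J_{t+1}\tilde e^{(t)}\|^2\\&\le\|\tilde e^{(t)}\|^2+r^2\big(\|J_{t-1}e^{(t-1)}\|^2+\|J_t\tilde e^{(t-1)}\|^2\big)\\&=\|\tilde e^{(t)}\|^2+r^2W^{(t-1)}-r^4\|e^{(t-1)}\|^2.\end{aligned}$$

This is (10), since $\delta_k=r^2$.

Put $V^{(t)}=\sum_k\pi_kW_k^{(t)}$. Averaging (10) with the weights $\pi_k$ and applying (9) yields $V^{(t)}\le r^2V^{(t-1)}$. Initially, $V^{(1)}\le(1+r^2)\Gamma^2D^2$. In both classes, $\delta_k^2\|e_k^{(T)}\|^2\le r^2W_k^{(T)}$. Hence (9) gives

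$$\|\theta^{(T+1)}-\theta^*\|^2\le r^2V^{(T)}\le2\Gamma^2r^{2T}D^2.$$

This proves Theorem 2. ∎

### C. Random Placement

By (3), $2\theta_k^{(t-1)}-b_k^{(t-1)}=a_k^{(t-1)}$. Rule (5) therefore gives, for $t\ge2$,

$$e_k^{(t)}=A_k^{(t)}\tilde e_k^{(t)}+(I-A_k^{(t)})\,e_k^{(t-1)}.$$

The two summands are orthogonal. Both $\tilde e_k^{(t)}$ and $e_k^{(t-1)}$ are determined before the shift of round $t$ is drawn.

Now set $W_k^{(t)}=\|e_k^{(t)}\|^2/(1-\lambda_k)$. Taking the expectation over this shift and using (6), we obtain

$$\begin{aligned}\mathbb E\big[W_k^{(t)}\mid\text{past}\big]&=\|\tilde e_k^{(t)}\|^2+\lambda_kW_k^{(t-1)}\\&=\|\tilde e_k^{(t)}\|^2+\bar r^2W_k^{(t-1)}-\delta_k^2\|e_k^{(t-1)}\|^2.\end{aligned}$$

With $V^{(t)}=\sum_k\pi_kW_k^{(t)}$, inequality (9) gives $\mathbb EV^{(t)}\le\bar r^2\,\mathbb EV^{(t-1)}$. Moreover, $V^{(1)}\le\Gamma^2D^2/(1-\lambda_{\max})$ and $\delta_k^2\|e_k^{(T)}\|^2\le\bar r^2W_k^{(T)}$. Applying (9) once more,

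$$\mathbb E\|\theta^{(T+1)}-\theta^*\|^2\le\bar r^2\,\mathbb EV^{(T)}\le\frac{\Gamma^2}{1-\lambda_{\max}}\,\bar r^{\,2T}D^2.$$

This proves Theorem 3. ∎

## Appendix C: Proof of Corollary 1

*(a)* By Theorem 2, $T_1=\lceil\ln(\sqrt2\,\Gamma/\epsilon)/\ln(1/r)\rceil$ rounds suffice. Here $\Gamma$ depends only on $\kappa$ and $p$. Once $\lambda d\ge(T_1+2)(KQ+1)$, Theorem 1 applies to every $T\le T_1$. It shows that a successful scheme needs

$$T\ge\frac{\ln(\sqrt{1-r^2}/\epsilon)}{\ln(1/r)}-3.$$

For the baseline, declare all devices static. Assumption 3 is preserved by merging the corresponding halves of the two classes.

*(b)* The costs follow from (a) and the round lengths $d/(1-\lambda)$ and $d$. As $\kappa\to\infty$, equation (1) forces $r\to1$. Since $\psi(e^{-z})=\sinh^2(z/2)\sim z^2/4$ as $z\to0$, we obtain

$$\ln(1/r)\sim\frac{2}{\sqrt{(1+3p)\kappa}},\qquad \ln(1/r_0)\sim\frac2{\sqrt\kappa}.$$

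*(c)* The cost follows from Theorem 3. As $\kappa\to\infty$, equation (2) forces every $\delta_k\to1$. By (6),

$$\psi(\delta_k)\sim\frac{(1-\delta_k^2)^2}{16}=\frac{(1-\bar r^2)^2}{16(1-\lambda_k)^2}.$$

Substituting into (2) gives

$$\ln(1/\bar r)\sim\frac{1-\bar r^2}2\sim2\Big(\kappa\sum_k\frac{p_k}{(1-\lambda_k)^2}\Big)^{-1/2}.$$

The strict comparisons hold because $1<(1-\lambda)^{-2}<4$. ∎

## Appendix D: Proof of Proposition 1

The global loss is $F=\frac12(x-\beta y)^2$. Both local losses are $(1+\beta^2)$-smooth and satisfy $\|\nabla F_k-\nabla F\|=\omega$. The remaining assumptions of [1] concern noise and hold trivially.

Let $(x_t,y_t)$ be the global model, and let $y_t'$ be the value that device 2 fills in. Put $v_t=x_t-\beta y_t$ and $w_t=x_t-\beta y_t'$. The PS adds the average of the two local increments to the global model, so

$$x_{t+1}=x_t-\frac\eta2(v_t+w_t),\qquad y_{t+1}=y_t+\frac{\eta\beta}2(v_t+w_t),\qquad y'_{t+1}=y'_t+\eta(\beta w_t+\omega).$$

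It follows that

$$\begin{pmatrix}v_{t+1}\\w_{t+1}\end{pmatrix}=(I-\eta H)\begin{pmatrix}v_t\\w_t\end{pmatrix}-\begin{pmatrix}0\\\eta\beta\omega\end{pmatrix},\qquad H=\frac12\begin{pmatrix}1+\beta^2&1+\beta^2\\1&1+2\beta^2\end{pmatrix}.$$

The off-diagonal entries of $H$ are positive, so its eigenvalues are real. Their product is $\beta^2(1+\beta^2)/2>0$, and their sum is $1+\frac32\beta^2\le\frac32L$. Both eigenvalues of $I-\eta H$ therefore lie in $(0,1)$.

The recursion converges to its unique fixed point, $v=-w=\omega/\beta$. The global increments are proportional to $v_t+w_t$, so they tend to zero. Finally,

$$\|\nabla F(x_t,y_t)\|^2=(1+\beta^2)v_t^2\to\frac{(1+\beta^2)\,\omega^2}{\beta^2}.\qquad∎$$

## References

[1] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Coherence-aware distributed learning under heterogeneous downlink impairments," arXiv:2510.25917, 2025.

[2] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Coherence-aware over-the-air distributed learning under heterogeneous link impairments," arXiv:2603.08641, 2026.

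[3] Y. Li and A. Nosratinia, "Product superposition for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2012.

[4] M. Fadel and A. Nosratinia, "Coherence disparity in broadcast and multiple access channels," *IEEE Trans. Inf. Theory*, 2016.

[5] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[8] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Proc. ALT*, 2020.

[9] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," in *Proc. NeurIPS*, 2024.

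[10] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[11] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[12] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[13] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

[15] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[16] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 2017.

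[17] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: Mean-square and linear convergence," *Math. Program.*, 2019.

[18] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, 2021.

[19] G. Niemeyer and J.-J. E. Slotine, "Stable adaptive teleoperation," *IEEE J. Ocean. Eng.*, 1991.

[20] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
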